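\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[headings]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Sparse regret minimization over matroids]{One Point Determines the Minimax Regret of a Matroid: Sparse Gains and Sparse Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regret minimization; adversarial; sparse; matroid; combinatorial prediction}

\begin{document}

\begin{abstract}
When at most $s$ of $d$ decisions have a nonzero outcome at each stage, Kwon and Perchet showed that the minimax regret is of order $\sqrt{T\log s}$ for gains and $\sqrt{Ts\log(d)/d}$ for losses. We show that these are two values of one formula. Let the decisions be the bases of an arbitrary matroid, such as the spanning trees of a network in which at most $s$ links fail at a time. Let $x$ be the point of least Euclidean norm in their convex hull. For $s=1$, the minimax regret with losses is of order $\sqrt{T\sum_i x_i^2\log(1/x_i)}$. With gains, $x$ is replaced by $1-x$. We give the corresponding formula for every $s$. For each matroid, our upper and lower bounds match up to universal constants once $T$ is of order $d^3$. For paths in a network the formula fails, and we obtain bounds in terms of a harmonic sum of cut sizes.
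\end{abstract}

\maketitle

\section{Introduction}

In adversarial regret minimization \cite{CL}, a decision maker repeatedly picks one of $d$ decisions and is compared with the best fixed one. For arbitrary outcomes in $[0,1]$, it does not matter whether they are gains or losses. Kwon and Perchet \cite{KP} discovered that it matters greatly when outcome vectors have at most $s$ nonzero coordinates. The optimal regret is then of order $\sqrt{T\log s}$ for gains and $\sqrt{Ts\log(d)/d}$ for losses. Each rate comes with its own algorithm and its own lower bound.

The usual change of variables $g=1-\ell$ destroys sparsity, but another one preserves it. Collecting the gain of one element is the same as paying the losses of the $d-1$ others. Both rates are therefore rates for sparse \emph{losses}, on two different decision sets. This raises a question. Which feature of a decision set makes sparsity act in one way or the other, and what is the regret when both behaviors are present?

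Matroids are a natural setting for this question, because the complements of the bases of a matroid are again the bases of a matroid. They also cover standard uses of sparsity. A cache holds $r$ files out of $d$, and few files are requested at each stage. A broadcast uses a spanning tree, and few links fail at each stage. In the second example, some parts of the network may offer many substitutes for a failed link and other parts almost none.

Prediction over such decision sets is well studied \cite{KWK,ABL,Sue}. For decisions of size $r$, Component Hedge \cite{KWK} has regret of order $\sqrt{L^*r\log(d/r)}+r\log(d/r)$, where $L^*$ is the loss of the best decision. Gradient descent gives $\sqrt{rsT}$ for $s$-sparse outcomes of either sign. The latter rate is optimal for caching with $s=1$ \cite{Pas,BBS}, and other regularizers have been studied for batches of requests \cite{SNI} and for sparse losses \cite{GMS}. Fan et al.\ \cite{Fan} determine the minimax regret of every combinatorial set up to a factor $\sqrt{\log d}$, under a constraint on outcomes which is symmetric under a change of sign. To our knowledge, the optimal rate under sparse outcomes was not known for a general matroid, or for the spanning trees of a general graph.

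The existing guarantees can be far from optimal. Take the spanning trees of a complete graph on $n$ vertices with one extra vertex of degree two, and let one link fail at each stage. Here $L^*$ can be $T/2$, so the two upper bounds above are of order at least $\sqrt{nT}$. We will see that the optimal rate is $\sqrt{T\log n}$.

\subsection{Summary of Results}

We call \emph{balanced point} of a matroid the point $x$ of least Euclidean norm in the convex hull of its bases. Theorem~\ref{thm:main} expresses the minimax regret, for every matroid and every $s$, as an explicit function of $x$. Elements with $x_i\leq 1/2$ contribute a term which generalizes the rate of \cite{KP} for losses. The other elements contribute a term which generalizes their rate for gains.

The upper bound, Theorem~\ref{thm:upper}, uses mirror descent on several copies of each element, with different learning parameters. Its key step is Lemma~\ref{lem:levels}, which allows the best base to be charged as if it were the balanced point. The matching lower bound is Theorem~\ref{thm:lower}.

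Section~\ref{sec:compare} deduces when gains are harder than losses and when the order is reversed. Section~\ref{sec:routes} turns to network routing, one of the motivations given in \cite{KP}, where the balanced point no longer gives the answer. Figure~\ref{fig:rates} lists the rates for matroids.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|r|c|c|}
\hline
Decisions & Losses & Gains\\
\hline
One element out of $d$ \cite{KP} & $\sqrt{\frac sd\log d}$ & $\sqrt{\log(1+s)}$\\
\hline
$r\leq d/2$ elements out of $d$ & $r\sqrt{\frac sd\log\frac dr}$ & $r\sqrt{\log(1+\frac sr)}$\\
\hline
Spanning trees of $K_n$ & $\sqrt{s\log n}$ & $n\sqrt{\log(1+\frac sn)}$\\
\hline
Any matroid, $s=1$ & $\sqrt{\sum_i x_i^2\log\frac1{x_i}}$ & $\sqrt{\sum_i(1-x_i)^2\log\frac1{1-x_i}}$\\
\hline
Any matroid, any $s$ & $\Gamma_s(x)$ & $\Gamma_s(\one-x)$\\
\hline
\end{tabular}
\caption{Minimax regret divided by $\sqrt T$, up to universal constants, for large $T$. The function $\Gamma_s$ is defined in Section~\ref{sec:balanced}.}
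\label{fig:rates}
\end{figure}

\subsection{General Model and Notation}

Let $\mathcal B$ be a nonempty family of subsets of $[d]$, and let $\mathcal K$ be the convex hull of their indicator vectors. We write $w(S)=\sum_{i\in S}w_i$. At stage $t$, the decision maker draws a member of $\mathcal B$ with marginal probabilities $z_t\in\mathcal K$. A loss vector $\ell_t\in[0,1]^d$ with at most $s$ nonzero coordinates is then revealed, where $s\in[d]$. With $L=\sum_{t=1}^T\ell_t$, the regret is
\[ R_T=\sum_{t=1}^T\langle\ell_t,z_t\rangle-\min_{B\in\mathcal B}L(B). \]
Its minimax value is denoted by $v_T^{\ell,s}(\mathcal B)$, and the analogous value for gains by $v_T^{g,s}(\mathcal B)$. If $\mathcal B^*$ is the family of complements, the substitution $z\mapsto\one-z$ gives
\begin{equation}\label{eq:dual}
v_T^{g,s}(\mathcal B)=v_T^{\ell,s}(\mathcal B^*).
\end{equation}

Until Section~\ref{sec:routes}, $\mathcal B$ is the set of bases of a matroid $M$ with rank function $\rk$ and rank $r$; see \cite{Ox} for background. We assume that no element belongs to all bases or to none, since such elements do not affect the regret. Every $z\in\mathcal K$ satisfies $z(S)\leq\rk S$ and $z([d])=r$. We use the \emph{greedy criterion}: a base $B$ minimizes $w(B)$ if and only if $|B\cap S|=\rk S$ for every sublevel set $S=\{i:w_i\leq\tau\}$. The symbols $\gtrsim$ and $\asymp$ hide universal positive constants.

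\section{When Decisions are the Bases of a Matroid}

\subsection{The Balanced Point}\label{sec:balanced}

Let $x$ minimize $\|z\|_2$ over $\mathcal K$. Let $\alpha_1<\dots<\alpha_J$ be the distinct values of its coordinates, and put
\[ E_j=\{i:x_i=\alpha_j\},\qquad U_j=E_1\cup\dots\cup E_j,\qquad M_j=(M|U_j)/U_{j-1}, \]
with $U_0=\varnothing$. This is the classical principal partition of $M$ \cite{Fuj}, which Soto \cite{Soto} applied to the matroid secretary problem. We recall the properties we need.

\begin{lemma}[\cite{Fuj}]\label{lem:balanced}
For each $j$, we have $x(U_j)=\rk U_j$, and the constant vector $\alpha_j$ is a convex combination of bases of $M_j$. Any union of one base of each $M_j$ is a base of $M$.
\end{lemma}

\begin{proof}
By first-order optimality, $x$ minimizes over $z\in\mathcal K$ the function
\[ \langle x,z\rangle=\alpha_Jr-\sum_{j<J}(\alpha_{j+1}-\alpha_j)z(U_j). \]
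A greedy base attains all the bounds $z(U_j)\leq\rk U_j$ at once. Hence so does $x$, and so does each base in a convex decomposition of $x$. The bases attaining all these bounds are exactly the unions of one base of each $M_j$.
\end{proof}

In particular, $\alpha_1=\rk(E_1)/|E_1|\geq1/d$. Since $\|\one-z\|_2^2=d-2r+\|z\|_2^2$ on $\mathcal K$, the balanced point of the dual matroid is $y:=\one-x$. Thus $1/d\leq x_i\leq1-1/d$ for all $i$.

We split the elements into the \emph{light} ones, $E^-=\{i:x_i\leq1/2\}$, and the \emph{heavy} ones, $E^+=\{i:x_i>1/2\}$. The number $\nu=y(E^+)$ is an integer by Lemma~\ref{lem:balanced}. Define $\Gamma_s(x)=\Gamma_s^-+\Gamma_s^+$, where
\begin{align}
\Gamma_s^-&=\max\Big\{\sum_{i\in E^-}x_i\sqrt{p_i\log(1/x_i)}\ :\ p\in[0,1]^{E^-},\ \sum_ip_i\leq s\Big\},\label{eq:minus}\\
\Gamma_s^+&=\sum_{i\in E^+}y_i\sqrt{b_i},\qquad b_i=\log\Big(1+\min\Big\{\frac1{y_i},\frac s\nu\Big\}\Big).\notag
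\end{align}
Empty sums are zero. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that, for every matroid, every $s\in[d]$ and every $T\geq1$,
\[ c\,\Gamma_s(x)\sqrt T-d\ \leq\ v_T^{\ell,s}(\mathcal B)\ \leq\ 15\,\Gamma_s(x)\sqrt T+11d. \]
The same bounds hold for $v_T^{g,s}(\mathcal B)$ with $\one-x$ in place of $x$.
\end{theorem}

By \eqref{eq:dual}, it suffices to treat losses. We first record three facts used in the proof.

The first is the solution of \eqref{eq:minus}. For light $i$, let
\[ \phi_i=x_i\sqrt{\log(1/x_i)},\qquad m_i=\max\{\phi_i,\theta\},\qquad p_i^*=\phi_i^2/m_i^2. \]
Here $\theta=0$ if $|E^-|\leq s$, and otherwise $\theta>0$ is chosen so that $\sum_ip_i^*=s$. Every $p$ which is feasible in \eqref{eq:minus} satisfies
\begin{equation}\label{eq:water}
\sum_im_ip_i\leq\theta s+\sum_i(\phi_i-\theta)_+=\sum_im_ip_i^*=\sum_i\frac{\phi_i^2}{m_i}=\sum_i\phi_i\sqrt{p_i^*}=\Gamma_s^-.
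\end{equation}
The last equality follows from the preceding relations and the Cauchy--Schwarz inequality $(\sum_i\phi_i\sqrt{p_i})^2\leq(\sum_i\phi_i^2/m_i)(\sum_im_ip_i)$. Note that $p_i^*$ is a nondecreasing function of $x_i\in(0,1/2]$.

Second, since $\log(1+a)\geq a\log2$ on $[0,1]$,
\begin{equation}\label{eq:small}
\Gamma_s^+\geq\sqrt{\nu s\log2}\qquad\text{if }s\leq\nu.
\end{equation}

Third, for any base $B$ and $W=[d]\setminus U_j$, we have $|B\cap W|\geq r-\rk U_j=x(W)$, that is, $|W\setminus B|\leq y(W)$. Nonnegative combinations of these inequalities give
\begin{equation}\label{eq:heavy}
\sum_{i\in E^+\setminus B}f(y_i)\leq\sum_{i\in E^+}y_if(y_i)\qquad\text{for every nonincreasing }f\geq0.
\end{equation}

\subsection{Mirror Descent with Several Parameters}

The following tool is a variant of known algorithms. It combines the Prod update \cite{CMS} with entropic projections, as in \cite{KvE}. The entropy is weighted by coordinate as in \cite{BDHN,CLW}. The use of copies with different parameters also appears in \cite{KvE,CLW}.

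Let $I$ be finite, and let $\mathcal W\subset\mathbb R_+^I$ be a compact convex set containing a positive vector. Given positive parameters $(\eta_a)_{a\in I}$ and a positive prior $\pi\in\mathbb R^I$, put
\[ D(u,w)=\sum_{a\in I}\frac1{\eta_a}\Big(u_a\log\frac{u_a}{w_a}-u_a+w_a\Big). \]
Starting from $\tilde w_1=\pi$, the algorithm plays $w_t=\operatorname{argmin}_{w\in\mathcal W}D(w,\tilde w_t)$, observes a cost vector $c_t$, and sets $\tilde w_{t+1,a}=w_{t,a}(1-\eta_ac_{t,a})$.

\begin{proposition}\label{prop:md}
If $|\eta_ac_{t,a}|\leq1/2$ for all $t$ and $a$, then for every $u\in\mathcal W$,
\[ \sum_{t=1}^T\langle c_t,w_t-u\rangle\leq D(u,\pi)+\sum_{a\in I}\eta_au_a\sum_{t=1}^Tc_{t,a}^2. \]
\end{proposition}

\begin{proof}
The iterates are positive, because the entropy has infinite slope at zero. Using $\log(1-h)\geq-h-h^2$ for $|h|\leq1/2$,
\[ D(u,w_t)-D(u,\tilde w_{t+1})=\langle c_t,w_t\rangle+\sum_a\frac{u_a}{\eta_a}\log(1-\eta_ac_{t,a})\geq\langle c_t,w_t-u\rangle-\sum_a\eta_au_ac_{t,a}^2. \]
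The Pythagorean inequality for Bregman projections gives $D(u,w_t)\leq D(u,\tilde w_t)$. Summing over $t$ proves the claim.
\end{proof}

\subsection{Upper Bound on the Regret}

We now choose the coordinates, priors and parameters. For $a\in(0,1/2]$, let $\bar a$ be the smallest power of two which is at least $a$, and let
\[ \eta(a)=\min\Big\{\frac12,\ \frac1{\sqrt T}\max\Big\{\sqrt{\log(1/a)},\ \frac\theta a\Big\}\Big\}. \]
This function is nonincreasing, and $\eta(\bar a)\leq\eta(a)\leq2\eta(\bar a)$.

A light element $i$ has one coordinate $(i,a)$ for each power of two $a\in[1/d,\bar x_i]$. This coordinate has prior $a$, parameter $\eta(a)$ and cost $\ell_{t,i}$.

A heavy element $i$ has one coordinate, which represents $1-z_i$ shifted by a constant $\delta$, in the manner of \cite{BCN}. It has prior $y_i+\delta$, parameter $\eta_i$ and cost $-\ell_{t,i}$, where
\[ \begin{cases}
\delta=(\nu/s)^2\ \text{ and }\ \eta_i=\min\{1/2,\sqrt{b_i/T}\}&\text{if }s\geq\nu,\\
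\delta=1\ \text{ and }\ \eta_i=\min\{1/2,\sqrt{\nu/(sT)}\}&\text{if }s<\nu.
\end{cases} \]

Given $w$, define $z_i(w)=\sum_aw_{(i,a)}$ for light $i$ and $z_i(w)=1+\delta-w_i$ for heavy $i$. We run the algorithm on $\mathcal W=\{w\geq0:z(w)\in\mathcal K\}$ and play $z_t=z(w_t)$. Each step is a convex program in $O(d\log d)$ variables.

\begin{theorem}\label{thm:upper}
Against every sequence of $s$-sparse losses, this strategy guarantees
\[ R_T\leq(15\,\Gamma_s^-+8\,\Gamma_s^+)\sqrt T+11d. \]
\end{theorem}

The difficulty is that the best base need not respect the principal partition. It may contain far more than $x(E_j)$ elements of $E_j$. The next lemma moves the surplus to lower levels while keeping its losses under control. In rank one, it reduces to the observation of \cite{KP} that the best loss is at most the average loss.

\begin{lemma}\label{lem:levels}
Let $L\in\mathbb R_+^d$, and let $B$ be a base minimizing $L(B)$. There are levels $\xi_i\in\{\alpha_1,\dots,\alpha_J\}$, for $i\in B$, such that $\xi_i\leq x_i$ and
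\[ \sum_{i\in B}f(\xi_i)=\sum_{i=1}^dx_if(x_i),\qquad\sum_{i\in B}g(\xi_i)L_i\leq\sum_{i=1}^dx_ig(x_i)L_i \]
for every function $f$ and every nonincreasing function $g\geq0$.
\end{lemma}

\begin{proof}
List $B$ as $i_1,\dots,i_r$ by nonincreasing loss, and let $B_n=\{i_1,\dots,i_n\}$. Define $\xi_{i_n}$ as the least $\alpha_j$ such that
\[ i_n\in\spn(U_j\cup B_{n-1}). \]
Clearly $\xi_i\leq x_i$. If we add $i_1,i_2,\dots$ to $U_j$ in this order, the rank increases exactly at the elements of level greater than $\alpha_j$. Hence
\begin{equation}\label{eq:count}
|\{i\in B_n:\xi_i\leq\alpha_j\}|=n+\rk U_j-\rk(U_j\cup B_n).
\end{equation}
For $n=r$, this equals $\rk U_j=x(U_j)$. So exactly $x(E_j)$ elements have level $\alpha_j$, which proves the identity for $f$.

Fix $\tau\geq0$ and let $A=\{i:L_i>\tau\}$, so that $B\cap A=B_n$ for some $n$. By the greedy criterion, $B\setminus A$ spans $[d]\setminus A$. Thus $B_n$ remains independent after contracting $[d]\setminus A$, and therefore also after contracting its subset $U_j\setminus A$. It follows that
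\[ \rk(U_j\cup B_n)\geq n+\rk(U_j\setminus A)\geq n+x(U_j\setminus A). \]
Substituting in \eqref{eq:count} gives $|\{i\in B\cap A:\xi_i\leq\alpha_j\}|\leq x(U_j\cap A)$. We integrate over $\tau$ and obtain
\[ \sum_{i\in B:\ \xi_i\leq\alpha_j}L_i\leq\sum_{i\in U_j}x_iL_i. \]
This is the claim when $g$ is the indicator of $[0,\alpha_j]$. On $\{\alpha_1,\dots,\alpha_J\}$, every nonincreasing $g\geq0$ is a nonnegative combination of these indicators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B$ be a best base, with the levels of Lemma~\ref{lem:levels}. Put $u_{(i,\bar\xi_i)}=1$ for $i\in B\cap E^-$, and set the other light coordinates to zero. For heavy $i$, put $u_i=\one_{\{i\notin B\}}+\delta$. Then $z(u)=\one_B$, so $u\in\mathcal W$ and $R_T=\sum_t\langle c_t,w_t-u\rangle$. Let $R^-$ and $R^+$ be the contributions of the light and heavy coordinates to the bound of Proposition~\ref{prop:md}.

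\emph{Light elements.} Since $\ell_{t,i}^2\leq\ell_{t,i}$,
\[ R^-\leq\sum_{i\in B\cap E^-}\Big(\frac{2\log(1/\xi_i)}{\eta(\xi_i)}+\eta(\xi_i)L_i\Big)+\sum_{i\in E^-}\sum_{a\leq\bar x_i}\frac a{\eta(a)}. \]
The inner sum runs over powers of two, so it is at most
\[ \frac{2\bar x_i}{\eta(\bar x_i)}\leq\frac{8x_i}{\eta(x_i)}\leq\frac{12x_i\log(1/x_i)}{\eta(x_i)}. \]
Apply Lemma~\ref{lem:levels} with $f(a)=2\log(1/a)/\eta(a)$ and $g=\eta$, both extended by zero above $1/2$. This gives
\begin{align*}
R^-&\leq\sum_{i\in E^-}x_i\Big(\frac{14\log(1/x_i)}{\eta(x_i)}+\eta(x_i)L_i\Big)\\
&\leq28\sum_{i\in E^-}x_i\log\frac1{x_i}+14\sqrt T\sum_{i\in E^-}\frac{\phi_i^2}{m_i}+\sqrt T\sum_{i\in E^-}m_i\frac{L_i}T.
\end{align*}
By sparsity, $(L_i/T)_{i\in E^-}$ is feasible in \eqref{eq:minus}. Using \eqref{eq:water} and $a\log(1/a)\leq1/e$, we get
\[ R^-\leq15\,\Gamma_s^-\sqrt T+11|E^-|. \]

\emph{Heavy elements.} Since $\delta\leq1$, coordinate $i$ contributes at most
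\[ \frac1{\eta_i}\Big(y_i+2\cdot\one_{\{i\notin B\}}\log\frac{1+\delta}{y_i+\delta}\Big) \]
to $D(u,\pi)$.

Suppose first that $s\geq\nu$. The logarithm is at most $\log(1+\min\{1/y_i,(s/\nu)^2\})\leq2b_i$. We also have $1/\eta_i\leq2+\sqrt{T/b_i}$. Therefore
\[ R^+\leq\sum_{i\in E^+}y_i\Big(2+\sqrt{T/b_i}\Big)+\sum_{i\in E^+\setminus B}\Big(8b_i+5\sqrt{Tb_i}\Big)+\delta s\sqrt{T\log(1+s/\nu)}. \]
The last term comes from the shift $\delta$ and uses sparsity. It is at most $\nu\sqrt T$. We apply \eqref{eq:heavy} to the middle sum. Since $b_i\geq\log2$ and $y_ib_i\leq\frac12\log3$,
\[ R^+\leq\Big(\frac1{\log2}+5+\frac1{\sqrt{\log2}}\Big)\Gamma_s^+\sqrt T+(1+4\log3)|E^+|\leq8\,\Gamma_s^+\sqrt T+6|E^+|. \]

Suppose now that $s<\nu$. The logarithm is at most $\log2$, each $u_i$ is at most $2$, and $|E^+\setminus B|\leq\nu$ by \eqref{eq:heavy}. Hence
\[ R^+\leq(1+2\log2)\,\nu\Big(2+\sqrt{sT/\nu}\Big)+2\sqrt{\nu sT}. \]
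By \eqref{eq:small}, this is again at most $8\,\Gamma_s^+\sqrt T+6|E^+|$. Adding $R^-$ and $R^+$ completes the proof.
\end{proof}

\begin{remark}
As in \cite[Section 4]{KP}, restarts remove the need to know $s$. In phase $k\geq0$, use the largest $s\in[d]$ with $\Gamma_s(x)\leq2^k\Gamma_1(x)$, and end the phase when a vector with larger support appears. This phase costs at most $15\cdot2^k\Gamma_1(x)\sqrt T+12d$. The quantity $\Gamma_s(x)$ is nondecreasing in $s$ and at most $\sqrt s\,\Gamma_1(x)$. So if $s^*\geq1$ bounds the observed support sizes, the total regret is at most $60\,\Gamma_{s^*}(x)\sqrt T+O(d\log d)$.
\end{remark}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For every matroid, every $s\in[d]$ and every $T\geq1$,
\[ v_T^{\ell,s}(\mathcal B)+d\gtrsim\Gamma_s(x)\sqrt T. \]
\end{theorem}

The proof uses two lemmas. Let $Z_1,Z_2,\dots$ be independent standard Gaussian variables, and let $\kappa_k=\E\max_{i\leq k}Z_i$. Recall that $\kappa_k\asymp\sqrt{\log k}$ for $k\geq2$.

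The first lemma holds for any family $\mathcal B$. Its opponent is that of \cite[Section 3.2]{KP}, with a nonuniform random support.

\begin{lemma}\label{lem:gauss}
Let $\mu\in[0,1]^d$ satisfy $\mu([d])\leq s$, and let $\mathcal F\subset\mathcal B$ be a nonempty set of minimizers of $\mu(B)$. Then
\[ v_T^{\ell,s}(\mathcal B)\geq\frac{\sqrt T}2\,\E\max_{B\in\mathcal F}\sum_{i\in B}\sqrt{\mu_i}\,Z_i-d. \]
\end{lemma}

\begin{proof}
Since $s$ is an integer, $\mu$ is the mean of the indicator of a random set of size at most $s$. At each stage, draw such a set independently and give its elements independent uniform losses in $\{0,1\}$. All other losses are zero. If $\mu^*=\min_B\mu(B)$, every strategy has expected total loss at least $T\mu^*/2$.

Let $N_i$ count the stages at which $i$ is drawn. Then $L_i=(N_i-S_i)/2$, where, given $N$, the $S_i$ are independent sums of $N_i$ uniform signs. By the mean central limit theorem \cite{Gol}, a sum of $n$ independent uniform signs is within Wasserstein-$1$ distance $1$ of $\mathcal N(0,n)$. Applying this conditionally on $N$, we construct a standard Gaussian vector $Z$, independent of $N$, with $\E|S_i-\sqrt{N_i}Z_i|\leq1$. For $\mu_i>0$,
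\[ \E\big|\sqrt{N_i}-\sqrt{T\mu_i}\big|\leq\frac{\E|N_i-T\mu_i|}{\sqrt{T\mu_i}}\leq1. \]
Thus $\E|S_i-\sqrt{T\mu_i}Z_i|\leq2$ for all $i$.

Let $\hat B\in\mathcal F$ attain the maximum in the statement. It is a function of $Z$, so $\E N(\hat B)=T\mu^*$. The expected regret against $\hat B$ is therefore at least $\frac12\E S(\hat B)$. Replacing each $S_i$ by $\sqrt{T\mu_i}Z_i$ changes this by at most $d$.
\end{proof}

The second lemma compares a matroid having a constant balanced point with independent problems of rank one. Its differential inequality is a standard device for the rank of a random set; compare \cite{CCPV,Soto}.

\begin{lemma}\label{lem:width}
Consider a matroid of rank $\rho\geq1$ on a set $E$, for which the constant vector $\alpha$ is a convex combination of bases. Let $k\leq1/\alpha$ be a positive integer. Then the matroid has $k$ disjoint bases, and $\E\max_BZ(B)\geq\rho\kappa_k$.
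\end{lemma}

\begin{proof}
For $S\subset E$, we have $\alpha|E\setminus S|=\rho-\alpha|S|\geq\rho-\rk S$, so
\begin{equation}\label{eq:pack}
|E\setminus S|\geq k(\rho-\rk S).
\end{equation}
By Edmonds' packing theorem \cite{Edm}, the validity of \eqref{eq:pack} for all $S$ is equivalent to the existence of $k$ disjoint bases.

Let $S_q$ contain each element independently with probability $q$, and put $h(q)=\rho-\E\rk S_q$. Differentiating and applying \eqref{eq:pack} to $\spn S_q$,
\[ -h'(q)=\sum_{i\in E}\mathbb P\big[i\notin\spn(S_q\setminus\{i\})\big]=\frac{\E|E\setminus\spn S_q|}{1-q}\geq\frac{k\,h(q)}{1-q}. \]
Hence $h(q)\leq\rho(1-q)^k$. By the greedy criterion, the base maximizing $Z(B)$ has exactly $\rho-\rk\{i:Z_i>\tau\}$ elements of weight at most $\tau$. A uniformly chosen element of this base therefore has weight at most $\tau$ with probability at most $\mathbb P[Z_1\leq\tau]^k$. Its expected weight is thus at least $\kappa_k$.
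\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $V=(v_T^{\ell,s}(\mathcal B)+d)/\sqrt T$, which is nonnegative. We use one opponent for each type of element.

\emph{Heavy elements.} Suppose that $\nu>0$. For each heavy class $E_j$, the dual minor $M_j^*$ has rank $\nu_j=y(E_j)$, and the constant vector $1-\alpha_j<1/2$ is a convex combination of its bases. By Lemma~\ref{lem:width}, it has
\[ k_j=\max\Big\{2,\Big\lfloor\min\Big\{\frac1{1-\alpha_j},\frac s\nu\Big\}\Big\rfloor\Big\} \]
disjoint bases. Let $A_j$ be their union, and let $A=\bigcup_jA_j$. Then $|A|\leq\max\{2\nu,s\}$. So $\mu=\mu_0\one_A$, with $\mu_0=\min\{1,s/(2\nu)\}$, is admissible in Lemma~\ref{lem:gauss}.

Fix a base of each light $M_j$. For each heavy $j$, add $E_j\setminus C_j$, where $C_j$ is any base of $M_j^*|A_j$. The resulting bases of $M$ omit $\nu$ elements of $A$. No base omits more, by \eqref{eq:heavy}, so they all minimize $\mu(B)$. Apply Lemma~\ref{lem:width} to each $M_j^*|A_j$, with $\alpha=1/k_j$ and weights $-Z$. Lemma~\ref{lem:gauss} then gives
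\[ V\geq\frac{\sqrt{\mu_0}}2\sum_{j\text{ heavy}}\nu_j\kappa_{k_j}. \]
Let $i\in E_j$. If $s\geq2\nu$, then $\mu_0=1$ and $b_i\leq\log(k_j+2)\leq2\log k_j$. Otherwise $k_j=2$ and $b_i\leq s/\nu=2\mu_0$. In both cases $\mu_0\log k_j\geq b_i/3$, and so
\begin{equation}\label{eq:lowplus}
V\gtrsim\Gamma_s^+.
\end{equation}

\emph{Light elements.} The opponent must prevent heavy elements from serving as free substitutes for light ones. Charging $\nu$ of them is enough. Let $B^+$ be a union of one base of each heavy $M_j$, so that $|E^+\setminus B^+|=\nu$. Put $q=\min\{1,s/\nu\}$, with $q=1$ if $\nu=0$, and define
\[ \mu_i=\begin{cases}
0&\text{if }i\in B^+,\\
\frac12\min\{p_i^*,q\}&\text{if }i\in E^-,\\
q/2&\text{if }i\in E^+\setminus B^+.
\end{cases} \]
Then $\mu([d])\leq s$. Apart from $\varnothing$ and $[d]$, the sublevel sets of $\mu$ have the form $B^+\cup U_j$ with $U_j\subset E^-$. The union of $B^+$ with any bases of the light $M_j$ meets such a set in $|B^+|+\rk U_j$ elements, the largest possible number. By the greedy criterion, all these unions minimize $\mu(B)$. As $\mu$ is constant on each light class, the two lemmas give
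\[ V\gtrsim\sum_{i\in E^-}x_i\sqrt{\mu_i}\,\kappa_{\lfloor1/x_i\rfloor}\gtrsim\sum_{i\in E^-}\phi_i\sqrt{\min\{p_i^*,q\}}\geq\Gamma_s^--\sum_{i:\ p_i^*>q}\phi_i\sqrt{p_i^*}. \]
The last sum is empty unless $s<\nu$. In that case it has at most $s/q=\nu$ terms. Since $\phi_i\leq1/2$, the Cauchy--Schwarz inequality and \eqref{eq:small} bound it by $\frac12\sqrt{\nu s}\leq\Gamma_s^+$. Thus $V\gtrsim\Gamma_s^--\Gamma_s^+$. Together with \eqref{eq:lowplus}, this proves the theorem.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\section{When Gains are Compared with Losses}\label{sec:compare}

With one nonzero outcome per stage, the two terms of $\Gamma_s$ merge. Let $\psi(a)=a^2\log(1/a)$.

\begin{corollary}\label{cor:one}
There is a universal constant $C$ such that, for every matroid and $T\geq Cd^3$, we have $v_T^{\ell,s}(\mathcal B)\asymp\Gamma_s(x)\sqrt T$ and $v_T^{g,s}(\mathcal B)\asymp\Gamma_s(\one-x)\sqrt T$. In particular,
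\[ v_T^{\ell,1}(\mathcal B)\asymp\sqrt{T\sum_{i=1}^d\psi(x_i)},\qquad v_T^{g,1}(\mathcal B)\asymp\sqrt{T\sum_{i=1}^d\psi(1-x_i)}. \]
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality and its equality case give $(\Gamma_1^-)^2=\sum_{i\in E^-}\psi(x_i)$. Since $\nu$ is an integer, $(\Gamma_1^+)^2\asymp\nu$. Moreover, $\psi(a)\asymp1-a$ on $[1/2,1]$. Hence $\Gamma_1(x)^2\asymp\sum_i\psi(x_i)$. As $1/d\leq x_i\leq1-1/d$, we get $\Gamma_s(x)\geq\Gamma_1(x)\gtrsim d^{-1/2}$. The additive terms of Theorem~\ref{thm:main} are thus absorbed when $T\geq Cd^3$.
\end{proof}

For $a\leq1/2$, we have $\psi(a)/\psi(1-a)\asymp a\log(1/a)$. So, for $s=1$, elements with $x_i$ near $0$ make losses easier than gains, and elements with $x_i$ near $1$ do the opposite. The ratio of the two regrets is always $O(\sqrt{d/\log d})$, in either direction. The setting of \cite{KP} is therefore extremal among all matroids on $d$ elements.

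The order found in \cite{KP} can be reversed in ordinary networks. For the spanning trees of a simple planar graph, $\alpha_1=\rk(E_1)/|E_1|\geq1/3$. With $s=1$, losses are then at least as hard as gains, up to a constant. On a cycle of length $d$, they are harder by a factor of order $\sqrt{d/\log d}$.

If the symmetries of $M$ act transitively on the elements, then $x_i=r/d$ for all $i$. This gives the first three rows of Figure~\ref{fig:rates}. In the example of the introduction, with $n\geq4$, the balanced point equals $2/n$ on the complete graph and $1/2$ on the two extra links. Its rates for $s=1$ are $\sqrt{T\log n}$ with losses and $\sqrt{nT}$ with gains.

\section{When Decisions are Routes}\label{sec:routes}

\subsection{Upper and Lower Bounds on the Regret}

Let $\mathcal B$ now be the set of simple paths, or \emph{routes}, between two distinct fixed vertices of a directed multigraph with $d\geq2$ arcs. Let $P$ be a route with arcs $e_1,\dots,e_{|P|}$. Define $\lambda_k(P)$ as the least number of arcs leaving a vertex set which contains the first $k$ vertices of $P$ and none of its later vertices. Put
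\[ H=\max_P\sum_{k=1}^{|P|}\frac1{\lambda_k(P)}. \]

\begin{theorem}\label{thm:routes}
For every network,
\[ v_T^{\ell,s}(\mathcal B)\leq5\sqrt{sHT\log d}+7d\log d. \]
If every arc has a parallel twin, and $s$ is at most the size of a minimum cut between the origin and the destination, then
\[ v_T^{\ell,s}(\mathcal B)\geq\sqrt{sHT/(4\pi)}-d. \]
\end{theorem}

\begin{proof}
Let $P$ be a best route, and view $L$ as arc lengths. Let $V_\tau$ be the set of vertices within distance $\tau$ of the origin. For $\tau$ in an interval of length $L_{e_k}$, this set contains exactly the first $k$ vertices of $P$, so at least $\lambda_k(P)$ arcs leave it. On the other hand, an arc $e$ leaves $V_\tau$ for a set of $\tau$ of measure at most $L_e$. Integrating,
\begin{equation}\label{eq:coarea}
\sum_k\lambda_k(P)L_{e_k}\leq\sum_eL_e\leq sT.
\end{equation}

Represent each route by the indicator of its set of pairs $(e_k,\lambda_k)$. Let $I\subset[d]^2$ be the set of pairs which occur, and let $\mathcal W$ be the convex hull of these indicators. Give the pair $(e,\lambda)$ prior $d^{-3}$, parameter $\min\{1/2,\gamma\lambda\}$ and cost $\ell_{t,e}$, where $\gamma>0$. Proposition~\ref{prop:md} and \eqref{eq:coarea} give
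\[ R_T\leq3\Big(2d+\frac H\gamma\Big)\log d+\frac1d\Big(2+\frac1\gamma\Big)+\gamma sT. \]
Since $H\geq1/d$, optimizing $\gamma$ proves the upper bound.

For the lower bound, let $P$ attain $H$, and let $C_k$ be a set of arcs attaining $\lambda_k=\lambda_k(P)$. Put $p_k=s/(H\lambda_k^2)$ and $\mu=\sum_kp_k\one_{C_k}$. Then $\mu([d])=s$, and $\mu_e\leq\sum_kp_k\leq s/\min_k\lambda_k\leq1$. Every route meets every $C_k$, so its $\mu$-length is at least $\sum_kp_k$. The arc $e_k$ and its twin both have weight $p_k$. Hence all routes obtained from $P$ by exchanging twins are minimizers. Lemma~\ref{lem:gauss} yields $v_T^{\ell,s}(\mathcal B)\geq\frac12\sqrt T\kappa_2\sum_k\sqrt{p_k}-d$, and $\kappa_2=1/\sqrt\pi$.
\end{proof}

For example, take monotone routes between opposite corners of the grid $\{0,\dots,n\}^2$. Suppose that the $k$-th vertex of a route is $(i,j)$. Going up in distinct columns and then right in distinct rows gives $\min\{i+1,n-j\}$ arc-disjoint paths from its first $k$ vertices to its later ones. The same holds with the axes exchanged. Thus $\lambda_k\geq\frac12\min\{k,2n+1-k\}$ and $H=O(\log n)$. The leading term of the regret is $O(\sqrt{sT}\log n)$, compared with the guarantee $O(\sqrt{snT})$ of gradient descent.

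\subsection{Discussion}

The matroid assumption cannot be dropped from Corollary~\ref{cor:one}. Place a chain of $m$ doubled arcs in parallel with one doubled arc. Then $H\geq m/4$, so the regret for $s=1$ and large $T$ is at least of order $\sqrt{mT}$. However, the point of least norm sends a flow of only $1/(m+1)$ through the chain, and $\sum_i\psi(x_i)$ stays bounded.

Our results for routes are less complete than those for matroids. The bounds of Theorem~\ref{thm:routes} differ by a factor $\sqrt{\log d}$, and the lower bound requires twin arcs and small $s$. We leave open the exact rate for a general network, as well as the rate for a general matroid when only the outcomes of the chosen elements are observed.

\begin{thebibliography}{99}
\footnotesize

\bibitem{ABL} J.-Y. Audibert, S. Bubeck, and G. Lugosi, \emph{Regret in online combinatorial optimization}, Mathematics of Operations Research, 39 (2014), pp.~31--45.

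\bibitem{BBS} R. Bhattacharjee, S. Banerjee, and A. Sinha, \emph{Fundamental limits on the regret of online network-caching}, Proceedings of the ACM on Measurement and Analysis of Computing Systems, 4 (2020).

\bibitem{BDHN} S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh, \emph{Multi-scale online learning and its applications to online auctions}, arXiv:1705.09700, 2017.

\bibitem{BCN} N. Buchbinder, S. Chen, and J. Naor, \emph{Competitive analysis via regularization}, in SODA, 2014.

\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, \emph{Maximizing a submodular set function subject to a matroid constraint}, in IPCO, 2007.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, \emph{Improved second-order bounds for prediction with expert advice}, Machine Learning, 66 (2007), pp.~321--352.

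\bibitem{CLW} L. Chen, H. Luo, and C.-Y. Wei, \emph{Impossible tuning made possible: a new expert algorithm and its applications}, in COLT, 2021.

\bibitem{Edm} J. Edmonds, \emph{Lehman's switching game and a theorem of Tutte and Nash-Williams}, Journal of Research of the National Bureau of Standards, 69B (1965), pp.~73--77.

\bibitem{Fan} Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, and G. Farina, \emph{On the universal near optimality of Hedge in combinatorial settings}, in NeurIPS, 2025.

\bibitem{Fuj} S. Fujishige, \emph{Lexicographically optimal base of a polymatroid with respect to a weight vector}, Mathematics of Operations Research, 5 (1980), pp.~186--196.

\bibitem{Gol} L. Goldstein, \emph{Bounds on the constant in the mean central limit theorem}, Annals of Probability, 38 (2010), pp.~1672--1689.

\bibitem{GMS} S. Gupta, J. Moondra, and M. Singh, \emph{Block-norm geometries for online mirror descent with sparse losses}, arXiv:2602.13177, 2026.

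\bibitem{KvE} W. M. Koolen and T. van Erven, \emph{Second-order quantile methods for experts and combinatorial games}, in COLT, 2015.

\bibitem{KWK} W. M. Koolen, M. K. Warmuth, and J. Kivinen, \emph{Hedging structured concepts}, in COLT, 2010.

\bibitem{KP} J. Kwon and V. Perchet, \emph{Gains and losses are fundamentally different in regret minimization: the sparse case}, Journal of Machine Learning Research, 17 (2016); arXiv:1511.08405.

\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Pas} G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, \emph{Learning to cache with no regrets}, in INFOCOM, 2019.

\bibitem{SNI} T. Si Salem, G. Neglia, and S. Ioannidis, \emph{No-regret caching via online mirror descent}, ACM Transactions on Modeling and Performance Evaluation of Computing Systems, 8 (2023).

\bibitem{Soto} J. A. Soto, \emph{Matroid secretary problem in the random-assignment model}, SIAM Journal on Computing, 42 (2013), pp.~178--211.

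\bibitem{Sue} D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, and K. Nagano, \emph{Online prediction under submodular constraints}, in ALT, 2012.

\end{thebibliography}

\end{document}
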